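# The Value of a Second Viewpoint for Branching on Permutation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation problem can be searched by branching on its primal variables, on its dual variables, or on both. Hnich, Smith and Walsh found experimentally that this choice often matters more than the strength with which the permutation constraint is propagated. We prove asymptotic separations of this kind for two classical problems. We consider complete $d$-way backtracking without learning, on models with binary side constraints. Our lower bounds hold for every dynamic ordering heuristic, even with generalized arc-consistency on the permutation, singleton look-ahead and path-consistency.

On the toroidal $n$-queens problem with $n\equiv2\pmod 4$, the smallest search tree has $n^{(1+o(1))n}$ nodes if we branch on either viewpoint alone, and $n^{(3/4+o(1))n}$ nodes if we branch on both. Arc-consistency on the channelled model achieves the smaller bound. Both lower bounds also hold for the transversal problem of every Latin square. On Langford's problem with $n$ digits and fixed multiplicity, primal branching takes $n^{(1+o(1))n}$ nodes. When the classical divisibility condition fails, a static dual ordering takes at most $n^{(\theta+o(1))n}$ nodes, for an explicit $\theta<1$.

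## 1. Introduction

Anyone who models a permutation problem has two decisions to make. One is how strongly to propagate the permutation constraint. The other is what to branch on. We can ask which value a variable takes (the *primal* viewpoint), which variable takes a value (the *dual* viewpoint), or mix the two.

Hnich, Smith and Walsh (2004) gave a theory for the first decision. In particular, generalized arc-consistency (GAC) on an all-different constraint prunes more than arc-consistency (AC) on channelling constraints. Their experiments, however, pointed to the second decision as the more important one. On the Langford instance $L(3,15)$, replacing channelling by GAC saved 2% of the backtracks, whereas letting the heuristic also branch on dual variables saved 60%. They regarded this effect as hard to treat theoretically. Indeed, to show that a viewpoint is inadequate we must rule out *every* heuristic that uses it, including heuristics that react to all earlier assignments.

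In this paper we prove such bounds, with the exact leading exponent, for Langford's problem and for the toroidal form of the queens problem. Table 1 summarizes the main cases. All these instances are insoluble. The last row includes every insoluble Langford instance in the experiments of Hnich et al.

| Instances | Primal only | Dual only | Both |
|---|---|---|---|
| Toroidal $n$-queens, $n\equiv 2 \pmod 4$ | $1$ | $1$ | $3/4$ |
| $L(2,n)$, $n\equiv 1,2 \pmod 4$ | $1$ | $\le 3/4$ | $\le 3/4$ |
| $L(3,n)$, $n\equiv 2,\dots,7 \pmod 9$ | $1$ | $\le 7/9$ | $\le 7/9$ |

Table 1: The exponent $c$ in the size $n^{(c+o(1))n}$ of the smallest $d$-way search tree, without learning and with binary side constraints. Each entry holds at every level of propagation from AC on the channelled model to GAC on the permutation with singleton look-ahead and path-consistency.

An exponent of 1 is that of naive enumeration. On these problems, neither the propagators compared by Hnich et al. nor any primal heuristic can improve it, but branching on dual variables can. The upper bounds come from simple orderings designed for each problem. Most of the work lies in the lower bounds.

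Section 2 fixes the search model and Section 3 describes the problems. Section 4 identifies states in which propagation achieves nothing. Section 5 proves a general theorem about packing in an adversarial order, and Section 6 turns packings into bounds on search trees. We compare the viewpoints in Section 7, and close with related work (Section 8) and conclusions (Section 9).

## 2. Formal Background

A *permutation problem* has primal variables $x_1,\dots,x_N$ that must take distinct values from $\{1,\dots,N\}$, subject to some *side constraints*. Its dual variables $y_1,\dots,y_N$ are tied to these by the *channelling constraints* $x_i=j \Leftrightarrow y_j=i$. Our side constraints are binary. They are posted on the primal variables, and may also be posted on the dual variables. We add no symmetry breaking constraints.

A *solver* performs $d$-way backtracking. At each node it propagates. Unless some domain is empty or all domains are singletons, it then picks a variable with at least two values and creates one child for each value. This assignment is a *decision*. The variable may be picked in any way at all. We count the nodes of the complete tree, which is the tree explored in proving insolubility or finding all solutions. There is no learning of nogoods.

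Propagation is at least AC on the channelling and primal side constraints. It may also include any of the following:

- AC on primal and dual not-equals constraints, and on dual side constraints;
- GAC on the primal and dual all-different constraints;
- strong path-consistency on all the binary constraints;
- singleton look-ahead, which deletes a value if assigning it makes the above fail.

This covers restricted path-consistency, path inverse consistency and singleton arc-consistency (Debruyne & Bessière, 1997). Lower bounds carry over to weaker propagation, since strengthening the propagation in a given tree only removes nodes.

Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. It is uniform over heuristics. *With high probability* means with probability $1-o(1)$. We use Hall's theorem and the inequalities of Azuma and McDiarmid.

## 3. Two Examples

**Latin problems.** Take an $n\times n$ board with a fixed number $k\ge1$ of colourings of its cells. In each colouring, every colour occurs once in each row and once in each column. Two colours from different colourings share at most two cells. We must choose one cell in each row and column, with no colour repeated. The primal variable $x_i$ is the column chosen in row $i$. Binary side constraints forbid two chosen cells from sharing a colour.

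For $k=1$ this asks for a transversal of a Latin square. Colouring cell $(i,j)$ by $i+j$ and by $i-j$ modulo $n$ gives the *toroidal queens* problem (Pólya, 1918).

**Langford's problem.** Fix $s\ge2$. In $L(s,n)$ we arrange $s$ copies of each of $1,\dots,n$ in a sequence, with exactly $k$ entries between consecutive copies of $k$. We name each digit by its *difference* $d=k+1\in\{2,\dots,n+1\}$. The primal variables $x_{d,0},\dots,x_{d,s-1}$ are the positions of its copies, and the side constraints are $x_{d,i+1}=x_{d,i}+d$. Their dual form is $y_j=(d,i)\Leftrightarrow y_{j+d}=(d,i+1)$.

The variable $x_{d,i}$ ranges over the interval
$$I_{d,i}=[\,1+id,\ sn-(s-1-i)d\,],$$
which has more than $n-s$ points. If $d\le n$, the $s$ intervals of $d$ cover all positions, and consecutive ones share $s(n-d)$ points.

**A common description.** Both problems ask for disjoint edges in a hypergraph. In a Latin problem the vertices are the rows, columns and colours, and each cell gives an edge of size $r=k+2$. In Langford's problem the vertices are the digits and positions, and each placement of a digit gives an edge of size $r=s+1$. In both cases there are $O(n)$ vertices, and any two lie in $O(1)$ common edges.

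We call the rows, or the digits, *pieces*. An assignment $X=j$ to a primal variable determines an edge $e(X,j)$, which contains the piece of $X$ and the value $j$. Let $\Gamma$ be the bipartite graph of the pairs $(X,j)$ for which this edge exists. All its degrees are at least $n-O(1)$. We write $\Gamma(\mathcal X,J)$ for the number of its edges between sets $\mathcal X$ and $J$.

A *partial solution* is a set of disjoint edges. It *covers* a primal variable if it covers its piece, and a dual variable if it covers the corresponding value.

## 4. Safe Partial Solutions

A partial solution $M$ has *natural domains*. A covered variable has only the value given by $M$. An uncovered variable has the values given by the edges disjoint from $M$.

Call $M$ *open* if every uncovered primal or dual variable has at least $\sqrt n$ such values, and the primal all-different constraint is GAC on these domains. Call $M$ *safe* if every partial solution obtained by adding at most $\log n$ edges to $M$ is open.

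**Property 1** *For large $n$, if a safe partial solution $M$ contains the edges of all the decisions leading to a node, then propagation at that node deletes no value from the natural domains of $M$.*

**Proof:** Consider the network with the natural domains of $M$, in which two assignments are compatible iff they occur together in an extension of $M$ by at most two edges. Compatible assignments satisfy all the binary constraints. Every such extension is open, so it can be extended to any further variable. The network is therefore strongly path-consistent.

The primal all-different constraint is GAC by definition, and inverting its supports shows the same for the dual one. After any one assignment, the network contains the corresponding network for an extension of $M$ by at most one edge. The same reasoning applies to that network, so singleton look-ahead deletes nothing. As propagation is monotone, this network survives at the node. □

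The same argument allows look-ahead of any fixed depth. It also allows a solver to post $X\ne j$ on backtracking before it tries the next value of the same variable $X$.

## 5. Packing in an Adversarial Order

We want to build a large random partial solution while a heuristic dictates which vertex must be covered next. The result of this section applies to any $r$-uniform hypergraph with $O(n)$ vertices in which any two vertices lie in $O(1)$ edges.

Give each edge a non-negative weight $w(e)=O(1/n)$. For $u\ne v$, let $w(u,v)$ be the total weight of the edges containing both, and put $w(v,v)=0$. Some vertices are *active*, and the edges at each active vertex have total weight 1. The other vertices are *passive*. Fix $0<\rho<1/2$. Form a *reserve* $Z$ by taking each passive vertex independently with probability $\rho$.

An opponent names distinct active vertices $v_1,\dots,v_T$, where $T\le n$. Each choice, and the choice of when to stop, may depend on $Z$ and on our earlier responses. Define the *slack* of a vertex $u$ by
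$$q_1(u)=1,\qquad q_{t+1}(u)=q_t(u)-\frac{w(v_t,u)}{q_t(v_t)}. \tag{1}$$

**Theorem 1** *Suppose the opponent keeps $q_t(u)\ge2\rho$ for all vertices $u$ and all $t\le T+1$. Then there is a random procedure that responds to each $v_t$, either by passing or by answering with an edge containing $v_t$, such that:*

1. *each answer avoids $Z$, and none of its vertices other than $v_t$ lies in an earlier answer;*
2. *given the past, each edge is the answer with probability $O(1/n)$;*
3. *the expected number of passes is $o(n)$;*
4. *if no edge has two active vertices, and polynomially many sets $U$ of passive vertices are fixed in advance, then with high probability each $U$ has $\sum_{u\in U}q_{T+1}(u)+o(n)$ vertices that lie in no answer.*

**Proof:** We maintain a multiplier $Y_t(u)$ at each vertex, and write $Y_t(S)=\prod_{u\in S}Y_t(u)$. Initially $Y_1$ is 1 on active vertices, 0 on $Z$, and $1/(1-\rho)$ elsewhere. A vertex is *heavy* once its multiplier exceeds $2/\rho$. A vertex is *frozen* once it is heavy or has been named, and its multiplier then never changes.

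At step $t$, let $E_t$ be the set of edges that contain $v_t$ and none of $v_1,\dots,v_{t-1}$. Put
$$N_t=\sum_{e\in E_t}w(e)Y_t(e\setminus\{v_t\}).$$
Draw $e\in E_t$ with probability
$$\frac{w(e)Y_t(e\setminus\{v_t\})}{\max(N_t,\,q_t(v_t))},$$
and draw nothing with the remaining probability. We pass if nothing is drawn, or if the drawn edge has a heavy vertex other than $v_t$. Otherwise we answer with the drawn edge.

For each unfrozen $u$, let $h_t(u)$ be the probability that the draw contains $u$. Set $Y_{t+1}(u)=0$ if it does, and $Y_{t+1}(u)=Y_t(u)/(1-h_t(u))$ if it does not. By induction, $h_t(u)=O(1/n)$ and all multipliers are at most $3/\rho$. Parts 1 and 2 follow at once. We prove part 3 in four steps.

*Step 1: sums of products stay near their means.* A *test* is a fixed function $f\ge0$ on sets of at most $2r$ vertices, with $\sum_{S\ni u}f(S)=O(1)$ for every $u$. We claim that, except with probability $\exp(-\Omega(n^{1/3}))$,
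$$\sum_S f(S)\,(Y_t(S)-1)=O(n^{2/3})\quad\text{for all } t. \tag{2}$$
For $t=1$ the sum has mean zero, and McDiarmid's inequality applies. Each later step changes the sum by $O(1)$. Indeed, the sets that meet the draw have total $f$-weight $O(1)$. The other non-empty sets have total $f$-weight $O(n)$, and their products change by a factor $1+O(1/n)$.

To bound the drift, let $S'$ be the unfrozen part of $S$. Given the past, the expectation of $Y_{t+1}(S)$ is
$$Y_t(S)\,\frac{\Pr[\text{the draw avoids }S']}{\prod_{u\in S'}(1-h_t(u))}.$$
By inclusion and exclusion, this differs from $Y_t(S)$ by $O(n^{-2})$, plus $O(1/n)$ for each edge that contains $v_t$ and two vertices of $S$. Only $O(1)$ edges contain two vertices of $S$, and each is counted at no more than $r$ steps. So the total drift is $O(1/n)$ for each $S$, and $O(1)$ for the whole sum. Azuma's inequality gives (2).

We shall use polynomially many tests, and assume that (2) holds for all of them.

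*Step 2: mixing at a fixed time.* Define the symmetric matrix
$$D_t(u,v)=\sum_{e\ni u,v}w(e)\,\bigl(Y_t(e\setminus\{u,v\})-1\bigr),\qquad D_t(v,v)=0 .$$
Its entries are $O(1/n)$. We claim that, simultaneously for all $t$ and all functions $a$ with $|a(u)|\le 3/\rho$,
$$\sum_v\Bigl|\sum_u a(u)D_t(u,v)\Bigr|=O(n^{5/6}). \tag{3}$$

Fix $u,u'$ and expand $n^2\sum_vD_t(u,v)D_t(u',v)$. There is one term for each triple $(v,e,e')$ with $u,v\in e$ and $u',v\in e'$. It is the bounded coefficient $n^2w(e)w(e')$ times $(Y_t(S)-1)(Y_t(S')-1)$, where $S=e\setminus\{u,v\}$ and $S'=e'\setminus\{u',v\}$. If $S$ and $S'$ are disjoint, this product equals
$$(Y_t(S\cup S')-1)-(Y_t(S)-1)-(Y_t(S')-1).$$
Each vertex lies in $S\cup S'$ for only $O(1)$ triples. These terms therefore form three tests, and sum to $O(n^{2/3})$.

If $S$ meets $S'$, then $e$ and $e'$ share two vertices. There are $O(n^2)$ such terms over all $u,u'$ together. Hence
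$$\sum_{u,u'}\Bigl|\sum_vD_t(u,v)D_t(u',v)\Bigr|=O(n^{2/3}).$$
It follows that $\sum_v(\sum_ua(u)D_t(u,v))^2=O(n^{2/3})$, and the Cauchy–Schwarz inequality gives (3).

*Step 3: mixing along the opponent's sequence.* Put
$$\Delta(u)=\max_t\Bigl|\sum_{i<t}\frac{D_i(v_i,u)}{q_i(v_i)}\Bigr|,\qquad B_t=\Bigl|\sum_{i<t}Y_i(v_i)D_t(v_i,v_t)\Bigr|.$$
We claim that
$$\sum_u\Delta(u)=O(n^{11/12}),\qquad \sum_tB_t=O(n^{11/12}). \tag{4}$$
For each $u$, only $O(1)$ edges at $u$ contain a drawn vertex other than $u$. So one step changes each row of $D_t$ by $O(1/n)$ in $\ell_1$ norm. Divide time into $O(n^{1/12})$ blocks of length $\ell=\lceil n^{11/12}\rceil$.

In the first sum, replace each $D_i$ by the matrix at the start of its block. This costs $O(\ell)$ in total. Each complete block then contributes $O(n^{5/6})$ by (3). An incomplete block contributes $O(\ell/n)$ for each $u$.

For the second sum, let $t$ lie in the block starting at $t_0$. Then
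$$B_t=\Bigl|\sum_{i<t_0}Y_i(v_i)D_{t_0}(v_i,v_t)\Bigr|+O(\ell/n).$$
The vertices $v_t$ are distinct, so by (3) the first terms sum to $O(n^{5/6})$ over the block. This proves (4).

*Step 4: passes are rare.* While $u$ is unfrozen and its multiplier stays positive,
$$\frac1{Y_t(u)}-\frac1{Y_{t+1}(u)}=\frac{h_t(u)}{Y_t(u)}\le\frac{w(v_t,u)+D_t(v_t,u)}{q_t(v_t)}.$$
Summing and using (1), we get $1/Y_t(u)\ge q_t(u)-\Delta(u)$ for active $u$, and $1/Y_t(u)\ge q_t(u)-\rho-\Delta(u)$ for passive $u$. Thus a vertex can become heavy only if $\Delta(u)>\rho/2$. By (4), only $O(n^{11/12})$ vertices do so.

As multipliers are bounded, we also obtain $Y_i(v_i)\le1/q_i(v_i)+O(\Delta(v_i))$ for every $i$. Now
$$N_t\ \ge\ \sum_{e\ni v_t}w(e)Y_t(e\setminus\{v_t\})-\sum_{i<t}Y_i(v_i)\bigl(w(v_i,v_t)+D_t(v_i,v_t)\bigr).$$
The first sum is $1+O(n^{-1/3})$, by the tests $f(e\setminus\{v\})=nw(e)$, one for each active $v$. By (1) and (4), therefore,
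$$N_t\ge q_t(v_t)-B_t-O(n^{-1/12}).$$
So nothing is drawn with probability $O(B_t+n^{-1/12})$. The draw contains a heavy vertex other than $v_t$ with probability $O(n^{-1/12})$. These conditional probabilities sum to $O(n^{11/12})$ unless some test fails, which proves part 3.

To show part 4, note that here $q_t(v_t)=1$ and $N_t=1+O(n^{-1/3})$. Use the tests $f(e\setminus\{v\})=nw(e)|e\cap U|$. Given the past, the expected number of vertices of $U$ in the draw is then $\sum_{u\in U}w(v_t,u)+O(n^{-1/3})$. By Azuma's inequality, the total over all draws is $\sum_{u\in U}(1-q_{T+1}(u))+O(n^{2/3})$, for all the sets $U$ together with high probability. Answers differ from draws only at passes, and with high probability there are $o(n)$ passes. □

The opponent's order can be correlated with the multipliers in complicated ways. This does no harm because (3) holds for all functions $a$ at once.

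## 6. From Packings to Search Trees

We return to our two problems. In a Latin problem the rows and columns are active. In Langford's problem the digits are active. We use the reserve to replace passes, and to protect variables that are running short of values.

Let $G$ be the subgraph of $\Gamma$ in which $X$ is joined to $j$ iff the $r-2$ vertices of $e(X,j)$ other than $j$ and the piece of $X$ all lie in $Z$. With high probability,
$$G(\mathcal X,J)=\rho^{r-2}\,\Gamma(\mathcal X,J)+o(n^2)\quad\text{for all }\mathcal X,J. \tag{5}$$
This is the calculation of Steps 1 and 2 at time 1, with multipliers $1_Z/\rho$, weights $1/n$, and a matrix row for each primal variable.

By McDiarmid's inequality, with high probability all degrees in $G$ are at least $\rho^{r-2}n/2$. In Langford's problem, every $I_{d,i}$ also contains at least $\rho n/2$ points of $Z$. We stop at once if $Z$ lacks any of these properties.

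**The random play.** Fix a search tree that branches only on variables of active vertices, and a depth $T\le(1-2\rho)n$. We grow a partial solution $M$ while walking down the tree. An *item* is a primal variable or a value. Put $\gamma=\rho^{r-1}/6$. An uncovered item is *threatened* if it has fewer than $\gamma n$ uncovered neighbours in $G$. Initially none is. Step $t$ is as follows.

1. The branching variable at the current node names its row, column or digit $v_t$. If the walk has left the tree or reached a leaf, let $v_t$ be any piece outside the edges of the earlier decisions. Run one step of Theorem 1.
2. If $M$ does not yet cover $v_t$, add the answer to $M$, provided there is one and it is disjoint from $M$. Failing that, cover $v_t$ by a *reserve edge*. This is an edge $e(X,j)$, disjoint from $M$, with $(X,j)\in G$.
3. Take the decision given by the edge of $M$ that covers $v_t$.
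4. While some item is threatened, cover it by a reserve edge.

The edges added in the last stage are not decisions. They are revealed only if the solver later branches on them. AC fixes every variable belonging to the edge of a decision, so the vertices $v_t$ are distinct.

**Lemma 1** *Suppose every play keeps all slacks at least $2\rho$. Then with high probability the play completes $T$ steps, and the following hold.*

*(a) $M$ consists of $T-o(n)$ answers and $o(n)$ reserve edges.*

*(b) Let $M'$ extend $M$ by at most $\log n$ edges, and leave $N'$ primal variables uncovered. If $M'$ is not open, there are sets $\mathcal X$ of uncovered primal variables and $J$ of uncovered values with*
$$|\mathcal X|,|J|\ge\gamma n/2,\qquad |\mathcal X|+|J|\ge N',\qquad \Gamma(\mathcal X,J)=o(n^2). \tag{6}$$

*Moreover, if $M$ is safe with high probability, then the tree has at least $n^{T-o(n)}$ nodes.*

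**Proof:** Let $R$ be the number of reserve edges added so far. Abort the play if $R$ reaches $\kappa n$, for a sufficiently small constant $\kappa>0$.

Until then, reserve edges exist whenever we need them. An uncovered item had at least $\gamma n$ uncovered neighbours in $G$ at the start of the step, and has lost $O(R+1)$ since. Only reserve edges meet $Z$, and each covered vertex of $Z$ blocks $O(1)$ further edges at the item. So $\gamma n-O(R+1)>0$ choices remain.

Until then, too, every item has at least $\rho n/3$ uncovered neighbours in $\Gamma$. For a Langford variable, these can be found in $Z$. For every other item, it is enough that at least $\rho n$ pieces are uncovered.

Let $\mathcal X$ be the set of primal variables that have ever been threatened, and $J$ the set of values currently uncovered. By (5),
$$\gamma n|\mathcal X|\ge G(\mathcal X,J)\ge2\gamma n|\mathcal X|-o(n^2).$$
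So $|\mathcal X|=o(n)$. The same argument applies to values. Hence stage 4 adds $o(n)$ edges in all.

To show (a), note that if $v_t$ is uncovered, its answer can meet $M$ only in a reserve edge. This has conditional probability $O(R/n)$. Writing $R_t$ for the value of $R$ before step $t$, we have
$$\mathbb E R_{t+1}\le o(n)+O(1/n)\sum_{i\le t}\mathbb E R_i.$$
By induction, $\mathbb E R_{t+1}\le o(n)\,(1+O(1/n))^t=o(n)$. Markov's inequality shows that with high probability there is no abort and (a) holds.

To show (b), let $K$ be the bipartite graph of the natural domains of $M'$, restricted to the uncovered items. At each such item, $K$ contains all but $o(n)$ of the edges of $G$ to uncovered items. So its degrees are at least $\gamma n/2$. If $M'$ is not open, some edge of $K$ therefore lies in no perfect matching.

Delete the ends of this edge and apply Hall's theorem. We obtain non-empty sets $\mathcal X,J$ with no edge of $K$ between them and $|\mathcal X|+|J|\ge N'$. A value in $J$ has at least $\gamma n/2$ neighbours outside $\mathcal X$, so $|J|\ge N'-|\mathcal X|\ge\gamma n/2$. The same bound holds for $|\mathcal X|$. Finally $G(\mathcal X,J)=o(n^2)$, and (5) gives (6).

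For the last claim, suppose the final $M$ is safe. By Property 1, none of our decisions was pruned and none of the nodes visited was a leaf. So the walk reached depth $T$ in the tree. By (a), all but $o(n)$ of its decisions were answers. There are at most $2^T$ choices for the exceptional steps. By part 2 of Theorem 1, a given node is reached in this way with probability at most
$$2^T\,O(1/n)^{T-o(n)}=n^{-T+o(n)}.$$
These probabilities sum to $1-o(1)$, so there are at least $n^{T-o(n)}$ nodes. □

## 7. Theoretical Comparison

To obtain a lower bound, it now remains to solve the recurrence (1) and to exclude (6). Throughout, the solver and its propagation are as in Section 2.

### 7.1 Latin Problems

**Theorem 2** *On every Latin problem of order $n$:*

*(a) a search tree that branches only on primal variables, or only on dual variables, has at least $n^{(1-o(1))n}$ nodes;*

*(b) more generally, for fixed $0\le\mu\le1/4$, a tree with at most $\mu n$ dual decisions on each branch has at least $n^{(1-\sqrt\mu+\mu-o(1))n}$ nodes;*

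*(c) every search tree has at least $n^{(3/4-o(1))n}$ nodes.*

**Proof:** Part (a) follows from (b) with $\mu=0$, transposing the board for the dual case. Put $\theta=1-\sqrt\mu+\mu$ for (b), and $\theta=3/4$ for (c). Fix a small $\varepsilon>0$. Take $T=\lfloor(\theta-\varepsilon)n\rfloor$, $\rho=\varepsilon/4$, and weight $1/n$ on every cell.

All rows have a common slack $a$, and all columns a common slack $b$. Naming a row lowers $b$ by $1/(na)$. Naming a column lowers $a$ by $1/(nb)$. In either case the slack $\sigma$ of each colour falls by the same amount. So after $t$ steps,
$$ab=1-t/n,\qquad \sigma=a+b-1,$$
and $\sigma$ is the least slack.

We show by induction that $\sigma\ge2\rho$. If this holds before a step, then $\sigma>0$ after it, since slacks change by $O(1/n)$. We then have
$$1-\theta+\varepsilon\le ab=a(1-a)+a\sigma\le a(1-a)+\sigma. \tag{7}$$
For (c), $a(1-a)\le1/4=1-\theta$. For (b), each column named so far lowered $a$ by at most $1/(nb)$, where $b$ is the current slack. Since $\sigma>0$,
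$$(1-a)^2\le(1-a)b\le\mu.$$
Hence $1-a\le\sqrt\mu\le1/2$, and $a(1-a)\le\sqrt\mu-\mu=1-\theta$. In both cases (7) gives $\sigma\ge\varepsilon\ge2\rho$.

Lemma 1 therefore applies. As $\Gamma$ is complete, (6) is impossible, so $M$ is safe with high probability. The tree has at least $n^{(\theta-\varepsilon-o(1))n}$ nodes, and $\varepsilon$ was arbitrary. □

Every tree has at most $2n^n$ nodes, so the exponent in (a) is exact. The exponent in (c) is also attained.

**Theorem 3** *On the toroidal $n$-queens problem with $n\equiv2\pmod4$, some ordering of primal and dual variables proves insolubility in $O(n^{3n/4+1})$ nodes. AC on the channelling and primal side constraints suffices.*

**Proof:** Branch on the odd rows until all are fixed. Suppose $u$ of their queens lie in even columns and $v$ in odd columns. Since $u+v=n/2$ is odd, $u\ne v$.

There remain $v$ even columns and $u$ odd columns. Among the diagonals $i+j \bmod n$, there remain $u$ even ones and $v$ odd ones. Every remaining row is even, so a new queen's column and diagonal have the same parity.

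If $u<v$, branch on the dual variables of the $v$ remaining even columns. At most $u<n/4$ of them can be fixed without a failure, as each needs its own even diagonal. If $v<u$, use the odd columns instead. Every branch fails within $3n/4+1$ decisions. □

Together these theorems give the first row of Table 1. The primal decisions split the remaining columns and diagonals into two parts, one of which is overloaded. A dual decision can be aimed at that part. A primal decision cannot, since every remaining row reaches both parts.

The restriction to binary side constraints matters. GAC on an extra all-different constraint over the dual expressions $y_j+j \bmod n$ would detect the overload as soon as the odd rows were fixed. That would be another way of using the second viewpoint.

### 7.2 Langford's Problem

Uniform weights do not cover the positions evenly, so we first need better ones. The *load* of a position is the total weight of the edges that contain it.

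**Lemma 2** *For each fixed $\eta>0$ and all large $n$, there are weights with $1/(4sn)\le w(e)=O(1/n)$ such that every digit has total weight 1 and every load is within $\eta$ of 1.*

**Proof:** The idea is that $d$ consecutive placements of a digit $d$ tile a block of $sd$ positions, so it is enough to distribute blocks. For $0<\delta\le1$, put
$$\Lambda(\delta)=\sum_{k\ge0}\frac{(1-\delta)^k}{k+2},\qquad\lambda(\delta)=-\Lambda'(\delta).$$
From the series,
$$(1-\delta)\lambda+2\Lambda=\frac1\delta,\qquad \int_0^1\Lambda=1,\qquad \Lambda\ge\frac12,\qquad \frac1{3\delta}\le\lambda\le\frac1\delta.$$
Let $\nu_\delta$ be the measure on $[0,1-\delta]$ with constant density $\lambda(\delta)$ and an atom of mass $\Lambda(\delta)$ at each end. Its total mass is $1/\delta$. Define
$$F(\alpha,\delta)=\nu_\delta\{z:\ sz<\alpha\le sz+\delta\}.$$
Then $\int F(\alpha,\delta)\,d\alpha=1$, and $F$ vanishes unless $0<\alpha\le s-(s-1)\delta$. In that range $F\ge1/(3s)$, because the set of $z$ contains either an atom or a subinterval of $[0,1-\delta]$ of length $\delta/s$.

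For $0<u\le1$, write $u_*=\min(u,1-u)$. Then
$$\sum_{i=0}^{s-1}F(su-i\delta,\delta)=\lambda(\delta)\min(\delta,1-\delta,u_*)+\Lambda(\delta)\bigl(1_{\delta\ge u}+1_{\delta>1-u}\bigr). \tag{8}$$
Integrate over $\delta\in(0,1)$. By parts, the first term gives $\int_0^{u_*}\Lambda-\int_{1-u_*}^1\Lambda$. The second gives $\int_{u_*}^1\Lambda+\int_{1-u_*}^1\Lambda$. The total is 1.

Fix a small $\zeta>0$. For $\zeta n\le d\le n$, give the placement of $d$ that starts at $j$ a weight proportional to $F(j/n,d/n)$. The normalizing sum is $n+O(1)$. Give every other digit uniform weights. The bounds on $w$ follow.

The load of position $j$ from the first group of digits is, up to $o(1)$, a Riemann sum of (8) over $[\zeta,1]$ with $u=j/(sn)$. On this range (8) has bounded variation, uniformly in $u$. The omitted part of the integral is at most $\int_0^\zeta(1+2\Lambda)$. The other digits add at most $s\zeta+o(1)$. Taking $\zeta$ small enough completes the proof. □

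**Theorem 4** *On Langford's problem $L(s,n)$ with $s\ge2$ fixed, every search tree that branches only on primal variables has $n^{(1+o(1))n}$ nodes.*

**Proof:** One decision fixes a digit, so there are at most $2(sn)^n$ nodes. For the lower bound, fix $0<\varepsilon<1/2$. Take
$$T=\lfloor(1-\varepsilon)n\rfloor,\qquad\rho=\frac{\varepsilon}{10s},\qquad\eta=\frac{\varepsilon^2}{30s^2},$$
and the weights of Lemma 2.

Digits always have slack 1. A position $j$ has slack
$$1-\mathrm{load}(j)+\sum_{d\text{ not yet named}}w(d,j)\ \ge\ -\eta+\frac{\varepsilon n-1}{4sn}\ \ge\ 2\rho,$$
since every digit $d\le n$ can cover $j$. So Lemma 1 applies, and it remains to exclude (6).

For a primal variable $X$ with interval $I_X$, let $w_X(j)=w(e(X,j))$. This is a probability distribution on $I_X$. Let $\mathcal X^*$ and $J^*$ be the primal variables and positions that $M'$ leaves uncovered. Apply part 4 of Theorem 1 to all intervals, and use Lemma 1(a). With high probability, every union $U$ of at most $3s$ intervals satisfies
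$$|J^*\cap U|\ \ge\ \sum_{X\in\mathcal X^*}w_X(U)-s\eta n-o(n). \tag{9}$$

Suppose $\mathcal X$ and $J$ satisfy (6). After discarding $o(n)$ variables from $\mathcal X$, we have $|I_X\cap J|=o(n)$ uniformly for $X\in\mathcal X$. Let $U$ be the union of these intervals. A minimal subfamily with the same union covers each point at most twice, and so has at most $3s$ members. Hence $|U\cap J|=o(n)$. In particular, $U$ does not contain every position. Also,
$$|J^*\cap U|\le N'-|J|+o(n)\le|\mathcal X|+o(n).$$
Since $w_X(U)=1$ for $X\in\mathcal X$, inequality (9) gives
$$\sum_{X\in\mathcal X^*\setminus\mathcal X}w_X(U)\le s\eta n+o(n). \tag{10}$$

At least $\varepsilon n/3$ uncovered digits have $d\le(1-\varepsilon/2)n$. Consider one of them. Its intervals cover all positions, so its variables cannot all be in $\mathcal X$. If some are in $\mathcal X$, it has two consecutive variables of which exactly one is in $\mathcal X$. The interval of the other then meets $U$ in at least $s(n-d)\ge\varepsilon n$ points. If none is in $\mathcal X$, its intervals cover $U$, which has at least $\varepsilon n$ points.

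Either way, this digit contributes at least $\varepsilon/(4s)$ to the left side of (10). The left side is thus at least $\varepsilon^2n/(12s)$, which contradicts the choice of $\eta$. So $M$ is safe with high probability, and the tree has at least $n^{(1-\varepsilon-o(1))n}$ nodes. □

A classical necessary condition for $L(s,n)$ to be soluble is that $p$ divides $\lfloor(n+1)/g\rfloor$ whenever $g>1$ is a power of a prime $p$ and $g$ divides $s$ (Levine, 1968; Roselle & Thomasson, 1971). A violation can be exposed by filling only some of the positions.

**Theorem 5** *On Langford's problem $L(s,n)$ with $s$ fixed, suppose that a power $g>1$ of a prime $p$ divides $s$, and that $p$ does not divide $\lfloor(n+1)/g\rfloor$. Then a static ordering of the dual variables proves insolubility in at most $n^{(\theta+o(1))n}$ nodes, where*
$$\theta=1-\frac{p-1}{pg}.$$
*AC on the channelling and primal side constraints suffices.*

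**Proof:** Let $Q$ be the set of positions whose residue modulo $g$ lies in $\{0,\dots,g/p-1\}$. Then $|Q|=sn/p$. Branch first on the dual variables of $Q$, in any fixed order.

Exactly $m=\lfloor(n+1)/g\rfloor$ digits have a difference divisible by $g$. A placement of such a digit has $0$ or $s$ positions in $Q$. A placement of any other digit is spread evenly over a coset of a non-trivial subgroup of $\mathbb Z_g$. That subgroup contains the multiples of $g/p$, so exactly $s/p$ of its positions lie in $Q$.

Take disjoint placements of distinct digits, all meeting $Q$. If $b$ are of the first kind and $a$ are of the second, then
$$a+pb\le n,\qquad a\le n-m.$$
Hence $a+b\le n-m+m/p=\theta n+O(1)$. This bounds the number of decisions on $Q$ at any node that does not fail.

Suppose all the dual variables of $Q$ were fixed at such a node. Their placements would fill $Q$, giving $a+pb=n$. By AC, every digit of the second kind still has a placement. This placement meets $Q$, so the digit is one of those that fill $Q$. Thus $a=n-m$ and $m=pb$, a contradiction. Every branch therefore fails within $\theta n+O(1)$ decisions, each with at most $sn$ alternatives. □

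Taking $g=s=2$ and $g=s=3$ gives the remaining entries of Table 1.

## 8. Related Work

Geelen (1992) proposed heuristics that consult both viewpoints, and Cheng et al. (1999) developed channelled models. The theory of Hnich et al. (2004) compares models under fixed or equivalent orderings, and their evidence on dynamic branching is experimental. Akgün and Miguel (2018) tested many models of Langford's problem. They found a static ordering on the positions of a channelled model to be best. Theorems 4 and 5 prove an advantage for a strategy of that kind, although our ordering differs from theirs.

Lower bounds that hold for all orderings are known on instances built for the purpose. Hwang and Mitchell (2005) separate $d$-way from 2-way branching. Bessiere et al. (2010) separate two ways of propagating overlapping all-different constraints. Unrestricted 2-way branching can imitate both viewpoints, since $x_i=j$ and $y_j=i$ are the same decision, so our lower bounds do not concern it.

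Bounds of order $2^{\Theta(n\log n)}$ are known for tree-like refutations of the pigeonhole principle (Iwama & Miyazaki, 1999; Dantchev & Riis, 2001), but GAC refutes those instances without search. Measuring a tree by a random descent goes back to Knuth (1975). It is closely related to the games of Beyersdorff, Galesi and Lauria (2010). We know of no earlier determination of the optimal search exponent for either of our problems.

Theorem 1 belongs to the line of random packing arguments begun by Rödl (1985). Bennett and Bohman (2019) analyse random greedy hypergraph matching, and Bowtell and Keevash (2021) use a random greedy process for toroidal queens. In those processes no opponent picks the next vertex. Martingale weights that are frozen when they grow too large come from Johansson's colouring method (see Molloy & Reed, 2002). Blikstad et al. (2024) use a similar rescaling for online edge colouring. Step 2 is the usual passage from codegrees to quasi-randomness (Chung, Graham, & Wilson, 1989). What we add is the slack recurrence (1), which lets an adaptive opponent choose vertices from several sides, and its use against global propagation.

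The counting obstructions behind Theorems 3 and 5 are classical (Mann, 1944; Levine, 1968; Roselle & Thomasson, 1971).

## 9. Conclusions

We have determined the leading exponent of optimal $d$-way backtracking on toroidal queens of order $2 \bmod 4$. It is 1 with either viewpoint and $3/4$ with both. On Langford's problem, primal branching has exponent 1, and dual branching has a smaller exponent whenever the divisibility condition fails. None of the lower bounds is affected by moving from channelling constraints to GAC on the permutation. For these families, this proves the ranking of branching above propagation that Hnich et al. observed.

The results have limits. They are asymptotic, and they exclude learning and global propagation of the side constraints. The lower bounds apply to smallest domain heuristics, but we have not shown that those heuristics attain the upper bounds. We have also not determined the best exponent for Langford's problem once dual branching is allowed.

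Two lessons for modelling emerge. First, a viewpoint is valuable partly because it lets search be directed at the overloaded part of a problem. No ordering of the other variables need be able to do this. Second, occasional use of the second viewpoint is not enough on Latin problems. By Theorem 2(b), the exponent falls below 1 only if some branch makes a linear number of decisions in each viewpoint.
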